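# How Many Solutions Can a Crossover Explore? Fragmentation Analysis of the Recombination Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partition Crossover and its successors return the best of an exponentially large set of offspring, and each new operator has enlarged that set. We ask how large it can be. We consider *structural* operators: the explored set is fixed by the interactions among the $n$ differing variables, and its best element is found for all subfunction values. The answer is governed by $\varphi_b$, the largest number of variables that induce components of size at most $b$ in the recombination graph. A dynamic programming operator, modeled as a $(\max,+)$ circuit of size $s$, explores at most $2^{\varphi_b+\varepsilon n}$ offspring for $b=O(\varepsilon^{-1}\log s)$, while size $O(2^bn^2)$ suffices to explore $2^{\varphi_b}$. Our main theorem applies to every graph and every set of offspring. Searching a set of at least $2^{(1-\delta)n}$ offspring is as hard as Max-Cut on $t$ vertices, unless deleting $\varepsilon n$ variables leaves components of size at most $t^3/\delta$. Here $\delta>0$ depends only on $\varepsilon$. Thus, if Max-Cut needs circuits of size $2^{t^{\Omega(1)}}$, structural operators of quasi-polynomial circuit size can explore $2^{(1-\varepsilon)n}$ offspring for every $\varepsilon$ if and only if, for every $\varepsilon$, deleting $\varepsilon n$ variables leaves components of polylogarithmic size. We also give graphs on which a crossover based on matchings beats every polynomial-size dynamic programming operator by an arbitrarily large factor in the exponent.

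## CCS CONCEPTS

• **Mathematics of computing → Combinatorial optimization**; • **Theory of computation → Random search heuristics**

## KEYWORDS

Partition Crossover, Gray-Box optimization, fragmentation, graph minors, shattering

## 1 INTRODUCTION

In Gray-Box optimization, a function of binary variables is given as a sum of small subfunctions, and search operators may use the way in which these share variables [24]. Recombination profits from this knowledge. Two parents that differ in $n$ variables have $2^n$ possible offspring. Finding the best one is NP-hard [12], but the best of a very large subset can often be found quickly.

Three operators have exploited this fact. Partition Crossover (PX) [23] explores $2^q$ offspring when the *recombination graph* has $q$ connected components. Articulation Points Partition Crossover (APX), by Chicano et al. [6], splits components at single vertices. In their experiments this roughly squares the number of explored solutions, and they ask what removing several vertices would give. Dynastic Potential Crossover (DPX) [7] uses tree decompositions, and explores all the offspring when it finds one of small width.

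This paper asks where the progression ends. Is breaking the graph at a few vertices one technique among many, or is it necessary? We study *structural* operators, whose explored set does not depend on the values of the subfunctions. PX, APX and DPX are all of this kind. We prove three results.

1. **Dynamic programming.** For operators that only add and take maxima, the best exponent is attained, up to an arbitrarily small error and a polynomial increase in cost, by fixing some variables and enumerating the small components that remain (Theorem 3.2). This is unconditional.
2. **Arbitrary operators.** On any graph that cannot be broken into small components by deleting few vertices, every set of $2^{(1-\delta)n}$ offspring encodes a large Max-Cut problem (Theorem 3.7). The statement is purely combinatorial, and $\delta$ does not depend on the degrees. If Max-Cut needs circuits of size $2^{t^{\Omega(1)}}$, it characterizes the graphs on which the best exponent at quasi-polynomial cost is 1 (Corollary 3.9).
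3. **A separation.** The exact formula for dynamic programming does not extend to all operators. On some graphs a polynomial-time matching crossover does better, and under the same assumption its exponent is optimal up to a constant factor (Section 4.3).

Earlier hardness results for a prescribed interaction graph concern optimization over the whole cube, where the obstacle is treewidth [5, 13]. They do not apply to subsets: a grid has large treewidth, yet deleting few vertices breaks it into small pieces. Breaking graphs in this way is an algorithmic idea of Lipton and Tarjan [19]. It was studied as *fragmentability* by Edwards and Farr [9] and related to approximation schemes by Romero et al. [22]. Limits on the size of searchable neighborhoods have been studied for the Traveling Salesman Problem [8, 15]. The idea that a large search range is hard because it shatters many coordinates comes from Papadimitriou et al. [21]. That argument gives Corollary 3.8(i) below, but it guarantees only about half of the coordinates, and half of a sparse graph may fall apart. Overcoming this is the main step of our proof. We know of no earlier version of Theorem 3.2 or 3.7.

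Section 2 fixes the model. Section 3 proves the general bounds, and Section 4 applies them to three families of graphs. Section 5 lists what remains open.

## 2 BACKGROUND

We maximize a function

$$f(x)=\sum_{l=1}^{M} f_l(x),\tag{1}$$

where each $f_l$ is a table on at most $k$ variables and $k$ is constant. Let $V$ be the set of the $n$ variables in which two parents differ. The recombination graph $G=(V,E)$ joins two of them when they occur in a common subfunction. We write an offspring as $z\in\{0,1\}^V$, where $z_v$ names the parent that supplies variable $v$. For $X\subseteq V$, the set $\partial X$ consists of the neighbors of $X$ outside $X$. Logarithms are binary.

### 2.1 Structural Operators

A *structural operator* for $G$ is a set $S\subseteq\{0,1\}^V$ together with a procedure that returns a maximizer of $f$ over $S$, for every choice of the tables. We say that it *explores* $S$. Some such restriction is needed for the count to be meaningful. If $S$ could depend on the tables, any operator could claim all the offspring that are no better than its output.

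To prove limits, it is enough to consider quadratic functions

$$f(z)=\sum_{v\in V}f_v(z_v)+\sum_{uv\in E}f_{uv}(z_u,z_v),\tag{2}$$

because each term of (2) can be added to a subfunction of (1) that contains its variables. The operators that we construct work for all functions (1). Let $\chi(z)$ be the 0/1 vector marking the table entries that $z$ uses in (2). We use two measures of effort.

* The *cost* of an operator is the size of a Boolean circuit that, for the fixed graph $G$, reads tables with entries in $\{0,\dots,n^2\}$ and outputs a best element of $S$. Polynomial time implies polynomial cost. Work that depends only on $G$ is free.
* A *dynamic programming (DP) operator* is a circuit whose inputs are the table entries, whose gates are binary $\max$ and $+$, and whose output is $\max_{z\in S}f(z)$ for all real tables. Its *size* counts gates and inputs. PX, APX and DPX have this form; for APX, see Equations (4) and (5) of [6].

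The bounds on cost use one assumption.

**Max-Cut hypothesis.** *There is $\gamma\in(0,1]$ such that, for all large $t$, every Boolean circuit that finds maximum cuts in graphs with $t$ vertices has size at least $2^{t^\gamma}$.*

The nonuniform Exponential Time Hypothesis, assumed for all large input sizes, implies this for every $\gamma<1$ [16].

### 2.2 Fragmentation and Shattering

A set $X\subseteq V$ is *$b$-fragmented* if every component of $G[X]$ has at most $b$ vertices. Let $\varphi_b(G)$ be the largest size of such a set, and put $\tau_b(G)=n-\varphi_b(G)$.

A graph has a *$K_t$ minor* if it has $t$ disjoint connected vertex sets, every two of which are joined by an edge. The following consequence of the separator theorem is standard.

**Lemma 2.1.** *If a graph with $h$ vertices has no $K_t$ minor and $0<\zeta\le1$, then deleting at most $\zeta h$ vertices leaves components of size at most $a=36t^3/\zeta^2$.*

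*Proof.* By Alon, Seymour and Thomas [3], a graph with $j$ vertices and no $K_t$ minor has a set of at most $t^{3/2}\sqrt j$ vertices whose removal leaves components of size at most $2j/3$. Apply this recursively to components with $j>a$ vertices, charging $t^{3/2}/\sqrt j$ to each of their vertices. The total charge of a vertex is at most $t^{3/2}a^{-1/2}\sum_{i\ge0}(2/3)^{i/2}\le\zeta$. □

A set of strings *shatters* a set $Y$ of coordinates if all $2^{|Y|}$ patterns occur on $Y$. We use Pajor's form of the Sauer–Shelah lemma.

**Lemma 2.2 (Pajor [20]).** *Every $S\subseteq\{0,1\}^V$ shatters at least $|S|$ subsets of $V$.*

## 3 FRAGMENTATION ANALYSIS

We first describe the operator that serves as a benchmark. We then compare it with all DP operators, and finally with all structural operators.

### 3.1 Finding and Evaluating Fragments

Suppose that $V\setminus Z$ is $b$-fragmented. *Fragmentation Partition Crossover* (FPX) takes all of $Z$ from one parent and optimizes each component of $G-Z$ by enumeration. It does this for both parents and returns the better result. For example, on a cycle PX and APX explore only the two parents. FPX puts about one vertex in every $b+1$ into $Z$ and explores about $2^{nb/(b+1)}$ offspring.

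**Lemma 3.1.** *(a) Given $Z$, FPX explores at least $2^{n-|Z|}$ offspring, including both parents, with $O(2^bM)$ subfunction evaluations. On functions (2) it is a DP operator of size $O(2^b(n+|E|))$.*

*(b) If $|E|\le dn$ and $\tau_b(G)\le\varepsilon n$ with $\varepsilon\le1/8$, a valid set $Z$ with $|Z|\le(2d+3)\varepsilon^{1/3}n$ can be found in time $O(dn)+(1/\varepsilon)^{O(b)}n$.*

*Proof.* (a) The differing variables of a subfunction form a clique, so they meet at most one component of $G-Z$. Once $Z$ is fixed, the components are independent.

(b) Put $\alpha=\varepsilon^{1/3}$. Move the at most $2d\alpha n$ vertices of degree above $1/\alpha$ to $Z$. While the remaining graph has a connected set $X$ with $|X|\le b$ and $|\partial X|\le\alpha|X|$, move $\partial X$ to $Z$ and set $X$ aside. This adds at most $\alpha n$ vertices to $Z$. Finally, move the remaining graph $R$ to $Z$.

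Let $Z^*$ attain $\tau_b(G)$. Each component $X$ of $R-Z^*$ has more than $\alpha|X|$ neighbors in $R$, all in $Z^*$. Each such neighbor is adjacent to at most $1/\alpha$ components. Hence $|V(R)|\le|Z^*|(1+\alpha^{-2})\le2\alpha n$.

Each vertex lies in or next to at most $(1/\alpha)^{O(b)}$ connected sets of size at most $b$. Listing these sets and updating their neighbor counts gives the running time. □

For constant $b$, $d$ and $\varepsilon$, the whole operator runs in linear time. On general graphs we regard an optimal $Z$ as part of the circuit.

### 3.2 Dynamic Programming Operators

The next proof cuts parse trees into exchangeable pieces. This technique goes back to Jerrum and Snir [17], and Korhonen [18] uses related decompositions for independent sets.

**Theorem 3.2.** *If a DP operator of size $s$ explores $S$ on a graph $G$, then for every $b\ge2$,*

$$\log|S|\le\varphi_b(G)+\frac{2n}{b}\log(s+1).\tag{3}$$

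*Proof.* A *parse tree* is obtained by unfolding the circuit from the output, keeping both inputs of each sum and one input of each maximum. Its leaves define a nonnegative integer vector indexed by table entries. The output is the maximum of the corresponding linear forms. It equals $\max_{z\in S}f(z)$ for all tables, so these vectors have the same convex hull as $\{\chi(z):z\in S\}$. The only integer points of a 0/1 polytope are its vertices. Hence the vectors of parse trees are exactly the $\chi(z)$ with $z\in S$.

Call a leaf that reads a table $f_v$ a *vertex leaf*. Every parse tree has exactly one for each $v$. If a gate $g$ occurs in a parse tree, the set $V(g)$ of vertices with a leaf below it depends only on $g$. Otherwise, exchanging subtrees at $g$ would repeat or omit a vertex.

Fix a parse tree for each $z\in S$ and scan it bottom-up. Mark a node when it has more than $b/2$ vertex leaves below it that are not below an already marked node. Fewer than $2n/b$ nodes are marked. Cutting the tree above these nodes leaves pieces with at most $b$ vertex leaves each.

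Let $Q$ be the set of marked gates. The sets $V(g)$ with $g\in Q$ are nonempty and distinct, and one contains another exactly when the first node is an ancestor of the second. Thus $Q$ determines how the pieces fit together and which vertices each piece contains. In particular, corresponding pieces of two trees with the same $Q$ can be exchanged.

Let $S_Q$ be the set of strings whose tree gives $Q$, and fix $z\in S_Q$. Take an edge $uv$ whose ends lie in different pieces. One end, say $u$, is not in the piece that contains the leaf $f_{uv}(z_u,z_v)$. For any $z'\in S_Q$, replace the piece of $u$ by the corresponding piece for $z'$. The new parse tree reads both $f_u(z'_u)$ and $f_{uv}(z_u,z_v)$. It represents an offspring, so $z'_u=z_u$.

Every edge between pieces therefore has an end that is constant on $S_Q$. The nonconstant variables form a $b$-fragmented set, so $|S_Q|\le2^{\varphi_b(G)}$. There are at most $(s+1)^{2n/b}$ sets $Q$. □

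Take $b=2\varepsilon^{-1}\log(s+1)$. Then FPX, with size $s^{O(1/\varepsilon)}(n+|E|)$, comes within a factor $2^{\varepsilon n}$ of every DP operator of size $s$. This covers operators that remove several articulation points, use larger separators, or take the best of many decompositions.

### 3.3 Shattered Minors

For arbitrary operators there is no computation to decompose, so we look for a hard problem inside $S$ itself.

We say that $S$ *shatters a $K_t$ minor* of $G$ if there are disjoint connected sets $V_1,\dots,V_t$, every two joined by an edge, and a string $z^\circ$, with the following property. For every $w\in\{0,1\}^t$, some $z\in S$ satisfies

$$z_v=z^\circ_v\oplus w_i\qquad\text{for all }i\text{ and all }v\in V_i.\tag{4}$$

**Lemma 3.3.** *Suppose that $S$ shatters a $K_t$ minor.*

*(a) An operator of cost $T$ that explores $S$ gives a circuit of size $T+O(t)$ for Max-Cut on $t$ vertices.*

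*(b) Every polyhedron that projects onto the convex hull of $\{\chi(z):z\in S\}$ needs $2^{\Omega(t)}$ inequalities.*

*Proof.* Choose a spanning tree of each $V_i$ and an edge $e_{ij}$ between each pair $V_i,V_j$. Say that $z$ *switches* $uv$ if $z_u\oplus z_v\ne z^\circ_u\oplus z^\circ_v$. The strings that switch no tree edge are those satisfying (4) for some $w$. Such a string switches $e_{ij}$ exactly when $w_i\neq w_j$.

(a) Given a graph on $\{1,\dots,t\}$, let each tree edge pay $t^2$ when it is not switched. Let $e_{ij}$ pay 1 when it is switched and $ij$ is an edge of the given graph. All other entries are zero. Every $w$ is realized in $S$, so a best element of $S$ switches no tree edge and its $w$ is a maximum cut. Each table entry is a constant or an input bit, and each $w_i$ is read from one output bit.

(b) The elements of $S$ that switch no tree edge span a face of the hull. The indicators of switching the $e_{ij}$ are linear in $\chi$ and map this face onto the cut polytope of $K_t$. Every extended formulation of that polytope has size $2^{\Omega(t)}$ [14]. □

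The next lemma turns the size of $S$ into a statement about random subgraphs. Its useful feature is that we may first contract connected sets at no cost.

**Lemma 3.4.** *Suppose that $|S|\ge2^{n-\lambda}$ and $S$ shatters no $K_t$ minor. Let $H$ be obtained from an induced subgraph of $G$ by contracting disjoint connected sets, and let $Y$ be a uniformly random subset of its nodes. Then $H[Y]$ has no $K_t$ minor with probability at least $2^{-\lambda}$.*

*Proof.* The $h$ nodes of $H$ are disjoint connected subsets of $V$. Their indicator vectors span a subspace $W$ of $\mathbb F_2^V$ of dimension $h$. By averaging, some coset $z^\circ+W$ contains at least $2^{h-\lambda}$ elements of $S$. Their coordinates in this basis form a set $S'\subseteq\{0,1\}^{V(H)}$, which shatters at least $2^{h-\lambda}$ sets $Y$ by Lemma 2.2.

Suppose that $H[Y]$ has a $K_t$ minor for one of these sets $Y$. Expanding its nodes gives sets $V_1,\dots,V_t$ in $G$. For each $w$, some element of $S'$ equals $w_i$ on all the nodes of the $i$-th set, for every $i$. This is (4), a contradiction. □

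### 3.4 Robust Graphs and Units

Call a nonempty graph *$(b,\alpha)$-robust* if every nonempty $b$-fragmented set $X$ has $|\partial X|>\alpha|X|$. The set $X$ may be large; only its components must be small.

**Lemma 3.5.** *Let $0<\alpha\le1$.*

*(a) Every graph $G$ with $n$ vertices has an induced subgraph $R$, empty or $(b,\alpha)$-robust, with $\tau_b(G)\le\alpha n+|V(R)|$.*

*(b) A $(b,\alpha)$-robust graph with $r$ vertices has $\tau_b>\alpha r/2$, and all its components have more than $b$ vertices.*

*Proof.* (a) While the current graph has a nonempty $b$-fragmented set $X$ with $|\partial X|\le\alpha|X|$, put $\partial X$ in $Z$ and remove $X\cup\partial X$. Let $R$ be what remains. Then $|Z|\le\alpha n$, and deleting $Z\cup V(R)$ leaves a $b$-fragmented set.

(b) If deleting $Z$ leaves a nonempty $b$-fragmented set, then $|Z|>\alpha(r-|Z|)$, so $|Z|>\alpha r/2$. A component with at most $b$ vertices would be a $b$-fragmented set with no neighbors. □

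We will contract large connected sets, called cores, and apply Lemma 3.4. A core that is missing from $Y$ becomes an obstacle. To keep the obstacles negligible, we attach to each core a much larger set of vertices that are not contracted.

Fix $\alpha\in(0,1/2)$. Put $C=\lceil48/\alpha\rceil$, and let $J$ be the least integer with

$$(1+\alpha/16)^J>64/\alpha.\tag{5}$$

Note that $64/\alpha\ge C$. For a positive integer $B$, a *unit* is a subgraph with exactly $CB$ vertices, made of $B$ disjoint rooted trees. Each tree has depth at most $J$ and at most $2^J$ vertices. The roots must form a connected set in the host graph, called the *core*. The bounds on the trees do not depend on $B$.

**Lemma 3.6.** *If $CB\le b$, a $(b,\alpha)$-robust graph $R$ with $r$ vertices contains disjoint units that cover at least $\alpha r/4$ vertices.*

*Proof.* Let a maximal family of disjoint units cover $U$, and suppose that $|U|<\alpha r/4$. By Lemma 3.5(b), $\tau_b(R-U)>\alpha r/4$. By Lemma 3.5(a), $R-U$ has a nonempty $(b,\alpha/4)$-robust induced subgraph $R_0$. We build another unit inside $R_0$.

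Start with a connected set $A$ of $B$ vertices, which are the roots. While $|A|<CB$, take a maximal matching between $A$ and the rest of $R_0$. Let $\mu$ be its size and $X$ the set of unmatched vertices of $A$. Every vertex of $\partial X$ is matched, so $|\partial X|\le2\mu$. If $X$ is nonempty, robustness gives $2\mu>(\alpha/4)(|A|-\mu)$. Whether or not $X$ is empty, it follows that $\mu\ge\alpha|A|/16$.

Add each matched outside vertex to $A$ as a child of its partner, truncating the last round so that $|A|=CB$. By (5), there are at most $J$ rounds. A round at most doubles each tree and increases its depth by at most one. The result is a unit, contradicting maximality. □

### 3.5 Arbitrary Operators

We can now prove the main theorem. Steps 2 and 3 use a union bound over bipartitions of large pieces, as in the sprinkling method of Ajtai et al. [1]. They also use short connecting paths, in the spirit of Censor-Hillel et al. [4].

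**Theorem 3.7.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $G$ be any graph with $n$ vertices, let $t\ge2$, and let $S\subseteq\{0,1\}^V$ satisfy $|S|\ge2^{(1-\delta)n}$. Then at least one of the following holds:*

* *$S$ shatters a $K_t$ minor of $G$;*
* *deleting at most $\varepsilon n$ vertices of $G$ leaves components of size at most $t^3/\delta$.*

*One can take $\delta=2^{-O(\varepsilon^{-1}\log(2/\varepsilon))}$.*

*Proof.* Put $\alpha=\varepsilon/2$ and take $C$ and $J$ as above. Define, in this order,

$$L=4J,\qquad \beta=\frac{\alpha^2}{384\,L\,2^J},\qquad p=2^{-L}\beta,\qquad B=\Big\lceil\frac{32}{p}\Big\rceil,$$

$$\zeta=\frac{\alpha}{48\,CB},\qquad\delta=\frac{\zeta^3}{36},\qquad b=\frac{t^3}{\delta}.$$

Since $J=O(\alpha^{-1}\log(1/\alpha))$, the constant $\delta$ has the stated order. Also $\zeta\le p/2$, $\delta\le\zeta\alpha/3$ and $b\ge CB$. Suppose that $S$ shatters no $K_t$ minor and that $\tau_b(G)>\varepsilon n$.

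*Step 1: contracting cores.* By Lemma 3.5, $G$ has a $(b,\alpha)$-robust induced subgraph $R$ with $r>\alpha n$ vertices, and $r>b$. By Lemma 3.6, $R$ contains $m$ disjoint units with a total of $\nu=mCB\ge\alpha r/4$ vertices. Hence

$$12\zeta r\le m\le pr/32.\tag{6}$$

Call the vertices of $R$ outside the cores *free*. Let $H$ be obtained from $R$ by contracting each core. A *connector* is a path in $R$ that joins two different cores and whose interior consists of between 1 and $L$ vertices, all free. Connectors are called *disjoint* if their interiors are disjoint.

*Step 2: a typical sample with no large minor.* Consider all pairs $(\mathcal A,\mathcal A')$ of disjoint sets of cores that are joined by at least $\beta r$ disjoint connectors. For each pair, fix one such family of connectors. A uniformly random $Y\subseteq V(H)$ is *typical* if:

* (T1) it contains at least $m/3$ cores;
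* (T2) it contains the interiors of more than $pr/2$ connectors from each fixed family.

By Hoeffding's inequality, (T1) fails with probability at most $e^{-m/18}$. The interiors in one family lie in $Y$ independently, each with probability at least $2^{-L}$. The Chernoff bound and (6) show that (T2) fails with probability at most

$$3^me^{-pr/8}\le e^{-pr/16}\le e^{-m/18}.$$

Now $m/18>\tfrac23\zeta\alpha n\ge2\delta n$ and $\delta n>\delta b>1$. So $Y$ is atypical with probability less than $2e^{-2\delta n}<2^{-\delta n}$. By Lemma 3.4, there is a typical $Y$ for which $H[Y]$ has no $K_t$ minor. Fix it.

By Lemma 2.1, there is $Z\subseteq Y$ with $|Z|\le\zeta r$ such that the components of $H[Y]-Z$ have at most $36t^3/\zeta^2=\zeta b$ nodes. Call a core *live* if it belongs to $Y\setminus Z$, and *dead* otherwise. By (T1) and (6), at least $m/3-m/12=m/4$ cores are live. The live cores in one component of $H[Y]-Z$ form a *group*.

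*Step 3: separating the groups in $R$.* Take a maximal family of disjoint connectors in $R$ that join live cores of different groups. We claim that it has fewer than $2\beta r$ members.

Otherwise, color the groups randomly with two colors. For some coloring, at least $\beta r$ of these connectors join different colors, so the two color classes form one of the pairs of Step 2. By (T2), more than $pr/2\ge|Z|$ disjoint connectors between the classes have their interiors in $Y$. One of them avoids $Z$. It joins two different components of $H[Y]-Z$, which is impossible.

Let $Z'$ be the union of the interiors in the maximal family. Then

$$2^J|Z'|\le2^J\cdot2\beta Lr=\frac{\alpha^2r}{192}\le\frac{\alpha\nu}{48}.\tag{7}$$

Obtain $R'$ from $R$ by deleting $Z'$ and the vertices of all dead cores. In $R'$, different groups are at distance greater than $L+1$. Indeed, a path of length at most $L+1$ between them contains a subpath that joins different groups through at most $L$ vertices, all free. Its interior is nonempty, since adjacent live cores belong to the same group. It could therefore be added to the maximal family.

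*Step 4: growing a fragmented set.* Since $L=4J$, the balls of radius $2J$ around the groups in $R'$ are pairwise disjoint and nonadjacent. Discard the groups whose ball has more than $b$ vertices. There are at most $r/b$ of these, and together they contain at most $\zeta r\le m/12$ cores. At least $m/8$ live cores remain.

For $J\le i\le2J$, let $X_i$ be the union of the balls of radius $i$ in $R'$ around the remaining groups. Each $X_i$ is $b$-fragmented in $R$.

Consider the unit of a remaining core. Each of its trees that avoids $Z'$ is contained in $X_J$. A vertex of $Z'$ meets at most one tree, which has at most $2^J$ vertices. By (7),

$$|X_J|\ge\frac\nu8-2^J|Z'|\ge\frac{\nu}{16}\ge\frac{\alpha r}{64}.$$

If $|X_{i+1}|>(1+\alpha/3)|X_i|$ held for all $J\le i<2J$, then (5) would give $|X_{2J}|>r$. So there is an $i$ in this range with $|X_{i+1}\setminus X_i|\le\alpha|X_i|/3$.

Every neighbor of $X_i$ in $R$ lies in $X_{i+1}\setminus X_i$, in $Z'$, or in a dead core. By (7), $|Z'|\le\alpha\nu/48$. The dead cores have at most $\nu/C\le\alpha\nu/48$ vertices. Finally, $\alpha\nu/48\le\alpha|X_i|/3$. Therefore $|\partial X_i|\le\alpha|X_i|$, which contradicts the robustness of $R$. □

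Combining the theorem with Lemma 3.3 gives limits in terms of cost.

**Corollary 3.8.** *Assume the Max-Cut hypothesis. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $c$ such that the following holds. Let a structural operator of cost $T\ge2$ explore $S$ on a graph $G$, and put $b=c(\log T)^{3/\gamma}$. Then*

*(i) $\log|S|\le2\varphi_b\log(en/\varphi_b)$;*

*(ii) if $\tau_b(G)>\varepsilon n$, then $|S|<2^{(1-\delta)n}$.*

*Both statements hold with $\gamma=1$ and without the hypothesis if the convex hull of $\{\chi(z):z\in S\}$ is the projection of a polyhedron with $T$ inequalities.*

*Proof.* By Lemma 3.3, $S$ shatters no $K_t$ minor for some $t=O((\log T)^{1/\gamma})$. Choose $c$ so that $b\ge t^3/\delta$ and $b\ge144t^3$. Part (ii) is Theorem 3.7.

For (i), every set $Y$ shattered by $S$ induces a graph with no $K_t$ minor. Lemma 2.1 with $\zeta=1/2$ gives $|Y|\le2\varphi_b$. By Lemma 2.2,

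$$|S|\le\sum_{i\le2\varphi_b}\binom ni\le(en/\varphi_b)^{2\varphi_b}.\qquad\square$$

The result is easiest to read in terms of exponents. For a sequence of graphs with $n\to\infty$, put

$$\varphi=\sup_{c}\ \liminf\frac{\varphi_{(\log n)^c}(G)}{n}.$$

Let $\kappa$ be the supremum of $\liminf(\log|S|)/n$ over sequences of structural operators of quasi-polynomial cost, that is, cost $2^{(\log n)^{O(1)}}$. Define $\kappa_{\rm DP}$ in the same way for DP operators of quasi-polynomial size.

**Corollary 3.9.** *For every sequence of graphs, $\kappa_{\rm DP}=\varphi\le\kappa$. Under the Max-Cut hypothesis,*

$$\kappa=1\iff\varphi=1,\qquad\qquad\kappa=0\iff\varphi=0,$$

*and $\kappa\le2\varphi\log(e/\varphi)$ when $\varphi>0$.*

*Proof.* FPX gives $\kappa_{\rm DP}\ge\varphi$ and $\kappa\ge\varphi$. Theorem 3.2 with $b=\log n\cdot\log(s+1)$ gives $\kappa_{\rm DP}\le\varphi$.

If $\varphi<1-\varepsilon$, then for every polylogarithmic $b$, infinitely many graphs in the sequence have $\tau_b>\varepsilon n$. Corollary 3.8(ii) then gives $\kappa\le1-\delta$. The remaining claims follow from Corollary 3.8(i), because $x\log(e/x)$ is increasing on $(0,1]$ and tends to 0 with $x$. □

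Under the hypothesis, then, an efficient structural operator of any design can approach the full exponent only on graphs where FPX also does so at quasi-polynomial cost. When $|E|=O(n)$, the set $Z$ that FPX needs can be found by Lemma 3.1(b).

## 4 CASE STUDIES

We use the Moore bound of Alon et al. [2]: a graph of average degree $d\ge2$ and girth $g$ has at least $(d-1)^{\lfloor(g-1)/2\rfloor}$ vertices. It implies that, in a graph of girth $\Omega(\log n)$, subgraphs with $n^{o(1)}$ vertices have at most $1+o(1)$ edges per vertex. Regular graphs of logarithmic girth exist for every degree [11], and taking double covers gives bipartite ones.

### 4.1 Cubic Graphs

Let $G$ be cubic with girth $\Omega(\log n)$, and let $b=n^{o(1)}$. If $V\setminus Z$ is $b$-fragmented, then

$$3n/2-3|Z|\le(1+o(1))(n-|Z|),$$

so $|Z|\ge(1/4-o(1))n$. Conversely, $\tau_b\le(1/4+o(1))n$ for graphs of maximum degree 3 as $b\to\infty$ [9].

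The DP exponent is therefore exactly $3/4$. FPX approaches it with linear size, and by Theorem 3.2 no DP operator of size $2^{n^{o(1)}}$ exceeds it. If $G$ is 2-connected, PX and APX explore two offspring. Under the Max-Cut hypothesis, $3/4\le\kappa<1$.

### 4.2 Random NK Landscapes

In the random NK model there are $N$ variables. Subfunction $f_i$ depends on $x_i$ and on $K$ other variables chosen uniformly at random.

**Proposition 4.1.** *Fix $K\ge2$ and choose two independent uniformly random parents. There is $c>0$ such that $\tau_{cN}(G)>cN$ with probability $1-o(1)$.*

*Proof.* Let $D$ be the digraph with arcs from $i$ to the $K$ random variables of $f_i$. Two properties hold with probability $1-o(1)$.

First, for some $c_1>0$, every set of $j\le c_1N$ vertices spans at most $1.01j$ arcs. The union bound for failure is $\sum_{j\le c_1N}\binom Nj2^{Kj}(j/N)^{1.01j}=o(1)$.

Second, put $\eta=\min(0.01,c_1/2)$. For a small enough $c\le\eta/2$, every set of at most $cN$ variables has at most $\eta N$ occurrences in subfunctions. Here the union bound is $2^N2^{KN}(2c)^{\eta N/2}=o(1)$.

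Let $I$ be the incidence graph between the differing variables and the subfunctions that contain at least one of them. Put $k=K+1$. By Chebyshev's inequality, with probability $1-o(1)$ its number of edges minus its number of nodes is

$$\big(k/2-1/2-(1-2^{-k})+o(1)\big)N\ge(1/8-o(1))N.$$

Suppose that deleting at most $cN$ variables leaves components of size at most $cN$ in $G$. This deletion removes at most $\eta N$ edges from $I$ and leaves components with at most $c_1N$ nodes. In each component, contract the edges that join $x_i$ to $f_i$. This preserves the difference between edges and nodes and produces a subgraph of $D$. So the difference is at most $0.01$ per node. As $I$ has at most $2N$ nodes, its own difference is at most $0.03N$, a contradiction. □

Hence there are constants $c',\delta>0$ for which the following holds with probability $1-o(1)$. Every DP operator of size at most $2^{c'N}$ explores at most a fraction $2^{-\delta n}$ of the offspring. Under the Max-Cut hypothesis, so does every structural operator of cost at most $2^{N^{\gamma/4}}$. Only the interaction structure and the parents are random here: the operator must still be exact for all tables.

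### 4.3 A Crossover Based on Matchings

Let $F$ be a $k$-regular bipartite graph with $M$ vertices and girth $\Omega(\log M)$, where $k\ge3$ is fixed. Take one variable for each edge, and one subfunction for each vertex, depending on its incident edges. For complementary parents, $n=kM/2$ and $G$ is the line graph of $F$.

**Proposition 4.2.** *On these graphs, every DP operator of size $2^{n^{o(1)}}$ has exponent at most $2/k$. There is a polynomial-time structural operator with exponent at least $\log(k/e)/k$.*

*Proof.* A $b$-fragmented set of $G$ is a subgraph of $F$ whose components have at most $b$ edges. For $b=n^{o(1)}$, the Moore bound limits it to $(1+o(1))M=(2/k+o(1))n$ edges. Theorem 3.2 gives the first claim.

Let $S$ consist of the offspring in which the variables taken from the second parent form a perfect matching of $F$. Each subfunction then sees exactly one such variable. Give the edge $uv$ the weight $f_u(1_{uv})+f_v(1_{uv})$, where $1_{uv}$ is the offspring that takes only this variable from the second parent. On $S$, the objective equals the weight of the matching, so it can be maximized in polynomial time.

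By van der Waerden's permanent bound [10], a $k$-regular bipartite graph with $M$ vertices has at least $(k/e)^{M/2}$ perfect matchings. □

This operator is an analogue of the assignment neighborhood for the Traveling Salesman Problem; see [8]. It beats dynamic programming for $k\ge11$, and the ratio of the exponents grows like $\log k$. Under the Max-Cut hypothesis, Corollary 3.9 gives $\kappa\le(4/k)\log(ek/2)$. Thus $\kappa=\Theta((\log k)/k)$ on these graphs, and the logarithm in Corollary 3.8(i) cannot be removed.

## 5 CONCLUSIONS

The idea behind APX, removing vertices so that the recombination graph falls apart, determines the limits of structural recombination. It gives the exact exponent for dynamic programming on every graph. Under the Max-Cut hypothesis, it also decides whether any structural operator of quasi-polynomial cost can reach a positive exponent, and whether it can approach exponent 1. Between those extremes, other algorithms can do better, as the matching crossover shows.

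Several questions remain open. We have not determined $\kappa$ exactly, even for cubic graphs. Our $\delta$ is exponentially small in $1/\varepsilon$, and we do not know whether it can be linear in $\varepsilon$. Our bounds count explored solutions and do not bound offspring fitness. Finally, they do not cover operators that choose the explored set from the table values, or that are exact only for locally optimal parents. On graphs that cannot be fragmented, these are two directions that the results leave open.
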